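\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}

\title{A Short Proof of the Regret Bound\\ for Graph Gaussian Process Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Kim, Sanz-Alonso and Yang for Bayesian optimization on a manifold known only through random samples. The algorithm, the rates and the range of parameters are unchanged. The original argument rests on optimal transport estimates and on uniform convergence of individual graph Laplacian eigenvectors. Ours needs neither. We compare the graph prior with the objective by driving both with one white noise, and we obtain the confidence bounds from H\"older's inequality. Mat\'ern and squared exponential priors are treated together.
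\end{abstract}

\section{Introduction}
When a function is costly to evaluate and its domain is known only through samples, a model of the function has to be built from those samples. Consider the problem
\begin{equation}\label{eq:problem}
 \text{maximize } f(x),\qquad x\in\M_N=\{x_1,\dots,x_N\},
\end{equation}
where the $x_i$ are drawn from an unknown compact manifold $\M$ and $f$ is a Gaussian process (GP) on $\M$. Kim, Sanz-Alonso and Yang \cite{KSY} proposed the \emph{graph Gaussian process upper confidence bound} (GGP-UCB) algorithm for \eqref{eq:problem}. It models $f$ by a Gaussian vector $u_N$ defined through a graph Laplacian on $\M_N$. Their main result \cite[Theorem 2.5]{KSY} bounds the regret in terms of $N$ and the number of queries. Our purpose is to prove that theorem by simpler means.

\subsection{Overview of our Approach}
The first task is to couple $u_N$ and $f$ so that they are uniformly close on $\M_N$. In \cite{KSY} each graph eigenvector is paired with a Laplace--Beltrami eigenfunction, and the two are shown to be close. We avoid this pairing because white noise has the same law in every orthonormal basis. The sampled eigenfunctions nearly solve the graph eigenvalue equation, and a matrix inequality turns their residuals into a mean square bound between the two fields. One application of the graph heat semigroup makes the bound uniform. Gaps between neighboring eigenvalues play no role.

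The second task is to justify the confidence intervals, whose half-width is $a+b$ posterior standard deviations. Here $b$ is the usual GP-UCB coefficient and $a$ corrects for the error in the prior. If the data came from $u_N$, an interval would fail with probability at most $e^{-(a+b)^2/2}$. H\"older's inequality shows that, where the two fields are close, taking the data from $f$ raises this to at most $e^{-b^2/2}$. It then suffices to find one query with small posterior variance.

\subsection{Contributions and Related Work}
We know of no proof of the theorem other than that of \cite{KSY}. Its approximation step imports a transport estimate from \cite{GGHS}, and rates for eigenvalues and for eigenvectors in the maximum norm from \cite{SY}; see \cite{CGL} for the regularity theory behind rates of the latter kind. The Mat\'ern case is quoted from \cite{SY}, which is set on homogeneous manifolds, and the squared exponential case is computed separately. The regret step imports results from \cite{SKKS,BK,VKP}. Our proof has three lemmas and quotes no result about graph Laplacians or bandits. Its inputs, listed at the start of Appendix \ref{app:A}, are classical facts about a fixed smooth manifold and Bernstein's inequality.

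The change of measure also settles a delicate point. In \cite[Lemma B.1]{KSY}, the Gaussian posterior formula is applied to fictitious noisy observations of $u_N$. The query points, however, are computed from observations of $f$, so they may carry further information about $u_N$. We use the formula only under a law for which the prior is correctly specified.

The individual tools have precedents. The closest work to our approximation step is that of Rosa and Rousseau \cite{RR}, who use the graph heat semigroup to approximate H\"older functions without eigenvector convergence. Pointwise consistency of graph Laplacians is well known \cite{HAL}, and was combined with variational estimates in \cite{CG}. Our interpolation is a crude form of the one in \cite{BIK,GGHS}, the smoothing argument is due to Nash \cite{Nash}, and the matrix inequality appears in \cite{Kit}. The optimized H\"older inequality is borrowed from differential privacy \cite[Propositions 4 and 10]{Mir}. The optimism argument is that of \cite{SKKS}, the enlarged confidence width comes from \cite{BK}, and the determinant argument is standard for linear bandits \cite{DHK}. Our contribution is to combine these tools into a direct proof. For related results, see \cite{FBKB}, which deduces convergence of graph Mat\'ern kernels from spectral convergence, and \cite{LSY}, which studies regret for finite element kernels on networks.

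\subsection{Outline}
\begin{itemize}
\item Section \ref{sec:alg} recalls the algorithm and states the regret bound, Theorem \ref{thm:main}.
\item Section \ref{sec:disc} comments on the scope of the argument.
\item Appendix \ref{app:A} constructs the coupling, and Appendix \ref{app:B} bounds the regret.
\end{itemize}

\subsection{Notation}
On $\M_N$ we use the inner product $\langle v,v'\rangle=N^{-1}\sum_i v(x_i)v'(x_i)$ and the norms $\|\cdot\|_p$ of the empirical measure. These apply to functions on $\M$ by restriction. Norms over $\M$ are written $\|\cdot\|_{L^p}$ and $\|\cdot\|_{C^j}$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\M$ and the fixed parameters of the model, but never on $N$, the number of queries $L$, or the confidence parameter $\delta$. We write $a_N\ll b_N$ if $a_N/b_N\to0$.

\section{The GGP-UCB Algorithm}\label{sec:alg}
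Subsections \ref{ssec:prob}--\ref{ssec:acq} recall the setting of \cite{KSY} and state the approximation result that we need. Subsection \ref{ssec:main} states the theorem.

\subsection{Problem Formulation}\label{ssec:prob}
\begin{assumption}\label{assp}
The set $\M\subset\mathbb R^d$ is a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$ and volume one. The points $x_1,\dots,x_N$ are independent and uniform on $\M$.
\end{assumption}
A query at $z_\ell\in\M_N$ returns $y_\ell=f(z_\ell)+\eta_\ell$, where the $\eta_\ell$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The cloud, the objective and the noise are independent. The \emph{simple regret} after $L$ queries is
\[
 r_{N,L}=\max_{z\in\M_N}f(z)-\max_{1\le\ell\le L}f(z_\ell).
\]

\subsection{Main Algorithm}
Let $\pi_N$ be a centered Gaussian prior on $\M_N$ with covariance $c_N$. Let $\mu_{N,\ell-1}$ and $\sigma_{N,\ell-1}$ be the mean and standard deviation given by GP regression on the observations preceding round $\ell$, with prior $\pi_N$ and noise variance $\sigma^2$. The algorithm selects
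\begin{equation}\label{eq:ucb}
 z_\ell\in\operatorname*{arg\,max}_{z\in\M_N}A_{N,\ell}(z),\qquad
 A_{N,\ell}=\mu_{N,\ell-1}+B_{N,\ell}\,\sigma_{N,\ell-1},
\end{equation}
with a fixed rule for ties. The pseudocode in \cite{KSY} includes an observation $y_0$ at a given initial point $z_0$, while the formulas there omit it. We allow either convention, so at most $\ell$ observations precede round $\ell$.

\subsection{Choice of Prior}
Let $w$ be the Mat\'ern or the squared exponential (SE) weight,
\[
 w(\lambda)=\kappa^{s-m/2}(\kappa^2+\lambda)^{-s/2}
 \qquad\text{or}\qquad
 w(\lambda)=\tau^{m/4}e^{-\tau\lambda/2},
\]
where $\kappa,\tau>0$ and $s>(3m-1)/2$. With $\nu_m$ the volume of the unit ball of $\mathbb R^m$, the graph Laplacian is
\[
 \Delta_Nv(x_i)=\frac{2(m+2)}{N\nu_mh_N^{m+2}}\sum_{j:\,|x_i-x_j|<h_N}\bigl(v(x_i)-v(x_j)\bigr).
\]
Let $(\lambda_i,\psi_i)$ and $(\lambda_{N,i},\psi_{N,i})$ be eigenpairs of $-\Delta_\M$ and $\Delta_N$, in increasing order, orthonormal in $L^2(\M)$ and for $\langle\cdot,\cdot\rangle$ respectively. The objective and the prior $\pi_N$ are defined in law by
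\begin{equation}\label{eq:fields}
 f=\sum_{i=1}^\infty w(\lambda_i)\,\xi_i\psi_i,\qquad
 u_N=\sum_{i=1}^{k_N}w(\lambda_{N,i})\,\xi_i'\psi_{N,i},
\end{equation}
where each of $(\xi_i)$ and $(\xi_i')$ is an i.i.d.\ standard normal sequence.

Fix $\iota\in(0,1)$. Put $\alpha_m=\max\{m+4+\iota,2m\}$ and $\beta=\min\{\frac{2s-3m+1}{6m+6},1\}$, and let $p_2=3/4$ and $p_m=1/m$ for $m\ge3$. The scalings of \cite[Proposition 2.3]{KSY} are $h_N\asymp N^{-1/\alpha_m}(\log N)^{p_m/2}$ and, in terms of $h_N$,
\begin{equation}\label{eq:scalings}
\begin{aligned}
 &\text{(Mat\'ern)}\quad &&k_N\asymp h_N^{-m\beta/(2s-3m+1)}, &&\epsilon_N\asymp h_N^{\beta/2},\\
 &\text{(SE)} &&(\log N)^{m/2}\ll k_N\ll h_N^{-m/(3m+3)},\quad &&\epsilon_N\asymp h_N^{1/2}.
\end{aligned}
\end{equation}
Any fixed proportionality constants are allowed, including the one in $\epsilon_N$.

\begin{proposition}\label{prop:coupling}
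Let Assumption \ref{assp} and the above scalings hold, and let $c>0$. With probability $1-O(N^{-c})$, the cloud is such that the two fields in \eqref{eq:fields} admit a coupling with
\[
 \E\|f-u_N\|_\infty\le\epsilon_N/2,\qquad\text{and}\qquad \max_{z\in\M_N}c_N(z,z)\le K.
\]
The expectation is conditional on the cloud, and $K$ depends only on $\M$ and $w$.
\end{proposition}
The proof is in Appendix \ref{app:A}.

\subsection{Choice of Acquisition Function}\label{ssec:acq}
For $\delta\in(0,1)$, the coefficient in \eqref{eq:ucb} is
\begin{equation}\label{eq:B}
 B_{N,\ell}=a_\ell+b_\ell,\qquad
 a_\ell=\frac{\epsilon_N\sqrt{\ell-1}}{\delta\sigma},\qquad
 b_\ell=\sqrt{2\log\frac{\pi^2\ell^2N}{6\delta}}.
\end{equation}

\subsection{Main Result: Regret Bounds}\label{ssec:main}
\begin{theorem}[{\cite[Theorem 2.5]{KSY}}]\label{thm:main}
Let Assumption \ref{assp} hold, and let $f$ and $\pi_N$ be given by \eqref{eq:fields}, with either weight and the scalings above. Run \eqref{eq:ucb} with the coefficients \eqref{eq:B}. For every $c>0$ and $N$ large, with probability at least $1-2\delta-O(N^{-c})$,
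\[
 r_{N,L}\le C\left[\frac{\sqrt{2\log(\pi^2L^2N/6\delta)}}{\sqrt L}+\frac{\epsilon_N}{\delta\sigma}\right]
 \sqrt{k_N\log\max\{L,2\}}\qquad\text{for all }L\ge1.
\]
The constant $C$ depends only on $\sigma$ and $K$.
\end{theorem}
The proof is in Appendix \ref{app:B}.

\begin{remark}
The statement in \cite{KSY} has $\log L$, which at $L=1$ would assert that the first query is optimal. This needs the correction made above: by the symmetry $f\mapsto-f$, a point chosen without data is optimal with probability at most $1/2$. For $L\ge2$ the two bounds are identical. The constant called universal in \cite{KSY} also depends on $\sigma$ and on a bound for the prior variance, through Lemma B.4 there.
\end{remark}

\section{Discussion}\label{sec:disc}
\paragraph{Eigenvectors and Fields}
Two eigenvectors with nearly equal eigenvalues can rotate a great deal under a small perturbation. They receive nearly equal weights in \eqref{eq:fields}, so the rotation hardly changes the law of the field. This is why the fields are easier to compare than their eigenvectors. Unlike \cite[Proposition 2.3]{KSY}, we compare them only on the cloud, which is all that the theorem requires.

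\paragraph{Other Approximate Priors}
Appendix \ref{app:B} uses neither the manifold nor the Gaussianity of $f$. It applies to any random objective on $N$ points and any centered Gaussian prior of rank at most $k_N$ that satisfy the two inequalities of Proposition \ref{prop:coupling}.

\appendix
\section{Proof of Proposition \ref{prop:coupling}}\label{app:A}
We use four classical facts.
\begin{itemize}
\item[(F1)] Weyl's law gives $1+\lambda_i\asymp i^{2/m}$, and connectedness gives $\lambda_2>0$.
\item[(F2)] For $R\ge1$ and $0\le j\le4$, $\sup_x\sum_{\lambda_i\le R^2}|\nabla^j\psi_i(x)|^2\lesssim R^{2j+m}$ \cite{Hor,Xu}. By Cauchy--Schwarz, $\|g\|_{C^j}\lesssim R^{j+m/2}\|g\|_{L^2}$ for $g$ in the span of these $\psi_i$.
\item[(F3)] Geodesic and Euclidean distances on $\M$ are comparable. In normal coordinates, uniformly in $x$, $|\exp_x(y)-x|=|y|+O(|y|^3)$ and the volume element is $(1+O(|y|^2))\,dy$. In particular $\Ball(x,r)=\{x'\in\M:|x'-x|<r\}$ has volume $\asymp r^m$ for small $r$.
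\item[(F4)] (Bernstein) A sum of independent centered variables, bounded by $\mathsf b$ and with total variance at most $\mathsf v$, exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2\mathsf v+\mathsf br)}$.
\end{itemize}
Throughout, $N$ is large and
\[
 h=h_N,\quad k=k_N,\quad \Lambda=k^{1/m},\quad \varrho=h\Lambda\sqrt k,\quad
 \Sp=\operatorname{span}\{\psi_1,\dots,\psi_k\}.
\]
For both priors the scalings imply
\begin{equation}\label{eq:regime}
 Nh^{m+4}\gtrsim N^{\iota/\alpha_m},\qquad h\Lambda^{3m+3}\lesssim1.
\end{equation}
The first lemma contains everything we need about the random cloud.

\begin{lemma}\label{lem:cloud}
For every $c>0$, the following hold with probability $1-O(N^{-c})$.
\begin{itemize}
\item[(a)] Every ball $\Ball(x,r)$ with $x\in\M$ and $h/4\le r\le h$ contains $\asymp Nh^m$ sample points.
\item[(b)] The space $\Sp$ has a basis $e_1,\dots,e_k$, orthonormal for $\langle\cdot,\cdot\rangle$, such that
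\[
 \|e_i-\psi_i\|_\infty+\|(\Delta_N-\lambda_i)e_i\|_\infty\lesssim\varrho.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For smooth $g$, the mean of $\Delta_Ng(x_j)$ given $x_j=x$ is
\begin{equation}\label{eq:bias}
 \Bigl(1-\frac1N\Bigr)\frac{2(m+2)}{\nu_mh^{m+2}}\int_{\Ball(x,h)}\bigl(g(x)-g(x')\bigr)dx'
 =-\Delta_\M g(x)+O\bigl(h\|g\|_{C^1}+h^2\|g\|_{C^4}\bigr).
\end{equation}
Indeed, the integrand is $O(h\|g\|_{C^1})$. By (F3), passing to Lebesgue measure on the tangent ball of radius $h$ and dropping the factor $1-1/N$ changes the measure by $O(h^{m+2})$ in total variation. Taylor expansion on that ball gives \eqref{eq:bias}, since the odd terms cancel.

Now apply (F4) to the following events, where $i,i'\le k$ and $j\le N$.
\begin{itemize}
\item The value $\Delta_N\psi_i(x_j)/\|\psi_i\|_{C^1}$ is within $h$ of its mean given $x_j$. Here $\mathsf b\lesssim(Nh^{m+1})^{-1}$ and $\mathsf v\lesssim(Nh^{m+2})^{-1}$.
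\item The entry $G_{ii'}=\langle\psi_i,\psi_{i'}\rangle$ is within $h^2/k$ of $\mathbf 1_{i=i'}$. Here $\mathsf b,\mathsf v\lesssim k/N$ by (F2), and $k^3\lesssim h^{-1}$.
\item The number of samples in a ball of radius $h/8$ or $2h$, centered on a fixed $h/8$-net of size $O(h^{-m})$, differs from its mean by at most half the mean. Here $\mathsf b=1$ and $\mathsf v\lesssim Nh^m$.
\end{itemize}
There are $O(N^2)$ events, and each fails with probability at most $2e^{-c'Nh^{m+4}}$ for some $c'>0$. By \eqref{eq:regime}, they all hold with the required probability.

The third family gives (a). The first, with \eqref{eq:bias} and (F2), gives $\|(\Delta_N-\lambda_i)\psi_i\|_\infty\lesssim\varrho(1+h\Lambda^3)\lesssim\varrho$. The second gives $\|G-I\|_{\rm F}\le h^2$. Hence the orthonormal basis $e_i=\sum_{i'}(G^{-1/2})_{ii'}\psi_{i'}$ satisfies $\|e_i-\psi_i\|_{L^2}\lesssim h^2$, and $\|e_i-\psi_i\|_{C^1}\lesssim h\varrho$ by (F2). Finally, (a) and $\lambda_i\lesssim h^{-1}$ imply $\|(\Delta_N-\lambda_i)g\|_\infty\lesssim h^{-1}\|g\|_{C^1}$. Taking $g=e_i-\psi_i$ proves (b).
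\end{proof}

Fix such a cloud. For $v$ on $\M_N$, write $v_j=v(x_j)$ and
\[
 \En(v)=\langle v,\Delta_Nv\rangle\asymp\frac1{N^2h^{m+2}}\sum_{|x_i-x_j|<h}(v_i-v_j)^2.
\]
The matrices $P_r=e^{-r\Delta_N}$, $r\ge0$, are symmetric and stochastic, so they contract $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Put $t=\Lambda^{-2}$.

\begin{lemma}\label{lem:stable}
There is a constant $c_0\in(0,1]$ such that, for $v$ on $\M_N$,
\begin{itemize}
\item[(a)] $\En(v)\ge c_0\Lambda^2\|v\|_2^2$ if $v$ is orthogonal to $e_1,\dots,e_k$;
\item[(b)] $\|P_tv\|_\infty\lesssim\sqrt k\,(\log N)^{m/4}\|v\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
We extend $v$ to $\M$ by local averaging. Let $\chi_j(x)=(h/2-|x-x_j|)_+$, $\chi=\sum_j\chi_j$, $J(x)=\{j:\chi_j(x)>0\}$ and $n=Nh^m$. Lemma \ref{lem:cloud}(a) gives $\#J(x)\asymp n$ and $\chi\asymp hn$. Define
\[
 \bar v=\frac1\chi\sum_j\chi_jv_j,\qquad
 \omega(x)^2=\frac1n\sum_{j\in J(x)}\bigl(v_j-\bar v(x)\bigr)^2.
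\]
Since $\chi_j/\chi\lesssim1/n$, we have $\|\bar v\|_{L^1}\lesssim\|v\|_1$, and Jensen's inequality gives $\omega(x)^2\lesssim n^{-2}\sum_{i,j\in J(x)}(v_i-v_j)^2$. A pair $i,j$ occurs in this sum only if $|x_i-x_j|<h$, and only for $x$ in a set of volume $O(h^m)$. Thus $\int\omega^2\lesssim h^2\En(v)$. This has two consequences, the second for any smooth $g$:
\begin{gather}
 \|\nabla\bar v\|_{L^2}^2\lesssim\En(v),\label{eq:grad}\\
 \|v-g\|_2^2\lesssim h^2\En(v)+\|\bar v-g\|_{L^2}^2+h^2\|\nabla g\|_{L^\infty}^2.\label{eq:transfer}
\end{gather}
For \eqref{eq:grad}, note that $\nabla\bar v=\chi^{-1}\sum_{j\in J(x)}(v_j-\bar v)\nabla\chi_j$ almost everywhere, so $|\nabla\bar v|\lesssim\omega/h$. For \eqref{eq:transfer}, square the identity
\[
 v_j-g(x_j)=\bigl(v_j-\bar v(x)\bigr)+\bigl(\bar v(x)-g(x)\bigr)+\bigl(g(x)-g(x_j)\bigr),
\]
and average over $x\in\Ball(x_j,h/2)$ and then over $j$.

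(a) Let $g$ be the $L^2$ projection of $\bar v$ onto $\Sp$. By \eqref{eq:grad},
\[
 \|\bar v-g\|_{L^2}^2\lesssim\En(v)/\lambda_{k+1},\qquad
 \|g-\textstyle\int g\|_{L^2}^2\lesssim\En(v)/\lambda_2.
\]
The second bound and (F2) give $h^2\|\nabla g\|_{L^\infty}^2\lesssim\varrho^2\En(v)$. Since $\langle v,g\rangle=0$ and $h\le\varrho\lesssim\Lambda^{-1}$, \eqref{eq:transfer} yields $\|v\|_2^2\le\|v-g\|_2^2\lesssim\Lambda^{-2}\En(v)$.

(b) For $1\le R\le1/h$, let $g_R$ be the projection of $\bar v$ onto the eigenfunctions with $\lambda_i\le R^2$. Then $\|\bar v-g_R\|_{L^2}^2\lesssim R^{-2}\En(v)$, and (F2) gives $\|g_R\|_{L^2}^2=\int g_R\bar v\lesssim R^{m/2}\|g_R\|_{L^2}\|v\|_1$. So \eqref{eq:transfer} with $g=0$ gives, for a constant $C_1$,
\[
 \|v\|_2^2\le C_1\bigl(R^{-2}\En(v)+R^m\|v\|_1^2\bigr).
\]
Let $\|v\|_1=1$ and $q(r)=\|P_rv\|_2^2$. Then $q(0)\le N$ and $q'=-2\En(P_rv)\le-(2R^2/C_1)(q-C_1R^m)$. Choosing $R^2=C_1\Lambda^2\log N$, as \eqref{eq:regime} permits, we get
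\[
 q(t)\le C_1R^m+Ne^{-2R^2t/C_1}\lesssim k(\log N)^{m/2}.
\]
This bounds $P_t$ from $\|\cdot\|_1$ to $\|\cdot\|_2$, and (b) is the dual statement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
Decrease $c_0$ so that $\lambda_{n+1}\ge c_0n^{2/m}$ for all $n\ge1$, and put $\theta=c_0\Lambda^2$. Identify $\Sp$ with its restriction to $\M_N$. Let $T$ be the symmetric operator that satisfies $Te_i=\lambda_ie_i$ and equals the compression of $\Delta_N$ on $\Sp^\perp$. The $\Sp^\perp\times\Sp^\perp$ block of $\Delta_N-T$ vanishes, so
\begin{equation}\label{eq:T}
 \|\Delta_N-T\|_{\rm F}^2\le2\sum_{i\le k}\|(\Delta_N-\lambda_i)e_i\|_2^2\lesssim k\varrho^2\lesssim1.
\end{equation}
By Lemma \ref{lem:stable}(a), $T\ge\theta$ on $\Sp^\perp$. The min--max principle, applied with $\Sp^\perp$ and with $\Sp$, gives
\begin{equation}\label{eq:minmax}
 \lambda_{N,k+1}\ge\theta,\qquad \lambda_{N,k}\le\lambda_k+O(1)\lesssim\Lambda^2.
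\end{equation}

Let $\zeta$ be a standard Gaussian vector for the inner product $\langle\cdot,\cdot\rangle$. Couple the fields in \eqref{eq:fields} by setting
\[
 \xi_i=\langle\zeta,e_i\rangle,\qquad\xi_i'=\langle\zeta,\psi_{N,i}\rangle\qquad(i\le k),
\]
and taking $(\xi_i)_{i>k}$ independent of $\zeta$. With $F(\lambda)=e^{t\lambda}w(\lambda)$, define
\[
 U=\sum_{i\le k}F(\lambda_{N,i})\xi_i'\psi_{N,i},\qquad
 V=\sum_{i\le k}F(\lambda_i)\xi_ie_i,\qquad
 f_k=\sum_{i\le k}w(\lambda_i)\xi_i\psi_i.
\]
Then $u_N=P_tU$, and we bound the three terms of
\[
 u_N-f=P_t(U-V)+(P_tV-f_k)+(f_k-f).
\]

\emph{First term.} The function $F_0(\lambda)=e^{t\lambda}(w(\lambda)-w(\theta))_+$ vanishes for $\lambda\ge\theta$. Its Lipschitz constant on $[0,\infty)$ is $O(1)$, because $t\le1$ and $t\theta\le1$. Moreover $0\le F(\lambda)-F_0(\lambda)\le e^{t\lambda}w(\theta)$. By \eqref{eq:minmax} and the lower bound for $T$, replacing $F$ by $F_0$ turns $U$ into $F_0(\Delta_N)\zeta$ and $V$ into $F_0(T)\zeta$, with expected error $O(\sqrt k\,w(\theta))$ in $\|\cdot\|_2$. If $(\vartheta_j,\varphi_j)$ are orthonormal eigenpairs of $T$, then
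\begin{align*}
 \E\|F_0(\Delta_N)\zeta-F_0(T)\zeta\|_2^2
 &=\sum_{i,j}\bigl(F_0(\lambda_{N,i})-F_0(\vartheta_j)\bigr)^2\langle\psi_{N,i},\varphi_j\rangle^2\\
 &\lesssim\sum_{i,j}(\lambda_{N,i}-\vartheta_j)^2\langle\psi_{N,i},\varphi_j\rangle^2
 =\|\Delta_N-T\|_{\rm F}^2.
\end{align*}
So $\E\|U-V\|_2\lesssim\sqrt k\,(\varrho+w(\theta))$ by \eqref{eq:T}, and Lemma \ref{lem:stable}(b) gives
\begin{equation}\label{eq:total}
 \E\|P_t(U-V)\|_\infty\lesssim k(\log N)^{m/4}\bigl(\varrho+w(\theta)\bigr).
\end{equation}

\emph{Second term.} The identity
\[
 P_te_i-e^{-t\lambda_i}e_i=-\int_0^te^{-(t-r)\lambda_i}P_r(\Delta_N-\lambda_i)e_i\,dr
\]
and Lemma \ref{lem:cloud}(b) give $\|P_te_i-e^{-t\lambda_i}\psi_i\|_\infty\lesssim\varrho$. As $F(\lambda_i)\lesssim1$ for $i\le k$, we obtain $\E\|P_tV-f_k\|_\infty\lesssim k\varrho$.

\emph{Third term.} By (F1) and (F2), the block $n<i\le2n$ of the series for $f$ has expected $C^0$ norm $O(n\,w(c_0n^{2/m}))$. These bounds decay geometrically along $n=k,2k,4k,\dots$, since $s>m$ in the Mat\'ern case. Hence $\E\|f-f_k\|_{C^0}\lesssim kw(\theta)$. Starting from $n=1$ shows that $\E\|f\|_{C^0}<\infty$.

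The right side of \eqref{eq:total} therefore bounds $\E\|u_N-f\|_\infty$ up to a constant. By \eqref{eq:regime},
\[
 k\varrho=h\Lambda^{(3m+2)/2}\lesssim h^{\frac12+\frac1{6m+6}}\lesssim\epsilon_Nh^{\frac1{6m+6}}.
\]
For the Mat\'ern weight, \eqref{eq:scalings} gives $kw(\theta)\asymp\Lambda^{m-s}\asymp\epsilon_N\Lambda^{-(m-1)/2}$, and $\Lambda$ exceeds a positive power of $N$. For the SE weight, $\Lambda^2\gg\log N$, so $kw(\theta)$ decays faster than any power of $N$. In both cases $\E\|u_N-f\|_\infty\ll\epsilon_N$, which proves the first claim. The second follows from $\sqrt{2c_N(z,z)/\pi}=\E|u_N(z)|\le\E\|f\|_{C^0}+1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}
Fix a cloud as in Proposition \ref{prop:coupling}, and realize the coupled pair $(f,u_N)$ independently of the noise. This does not change the law of the regret. By Markov's inequality, the event
\[
 \Omega_0=\{\|f-u_N\|_\infty\le\epsilon_N/(2\delta)\}
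\]
has probability at least $1-\delta$.

\begin{lemma}\label{lem:band}
Fix $\ell\ge2$ and $z\in\M_N$, and let $D=\{|u_N(z)-\mu_{N,\ell-1}(z)|>B_{N,\ell}\,\sigma_{N,\ell-1}(z)\}$. Then $\PP(\Omega_0\cap D)\le e^{-b_\ell^2/2}$.
\end{lemma}
\begin{proof}
Write $a=a_\ell$ and $b=b_\ell$. Regard $\PP$ as the joint law of $(f,u_N)$ and the observations preceding round $\ell$. Let $\QQ$ be their law when the same algorithm receives $y_i=u_N(z_i)+\eta_i$ instead. Each $z_i$ is a function of earlier observations, so under $\QQ$ the likelihood of $u_N$ is the same as for fixed query points. Under $\QQ$, the posterior of $u_N(z)$ is therefore $\mathcal N(\mu_{N,\ell-1}(z),\sigma^2_{N,\ell-1}(z))$, and $\QQ(D)\le e^{-(a+b)^2/2}$.

Put $\gamma_i=(f(z_i)-u_N(z_i))/\sigma$, $g_i=(y_i-u_N(z_i))/\sigma$, and
\[
 Z_p=\exp\Bigl(p\sum_{i<\ell}\gamma_ig_i-\frac{p^2}2\sum_{i<\ell}\gamma_i^2\Bigr).
\]
Dividing the Gaussian densities gives $d\PP/d\QQ=Z_1$. Given $(f,u_N)$ and the earlier observations, $\gamma_i$ is known and $g_i$ is standard normal under $\QQ$, so $\E_\QQ Z_p=1$. On $\Omega_0$ we have $\sum_{i<\ell}\gamma_i^2\le\ell\epsilon_N^2/(2\delta\sigma)^2\le a^2$, and hence $Z_1^p\le Z_p\,e^{p(p-1)a^2/2}$ for $p>1$. H\"older's inequality with $p=1+b/a$ yields
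\[
 \PP(\Omega_0\cap D)\le\bigl(\E_\QQ[Z_1^p\mathbf 1_{\Omega_0}]\bigr)^{1/p}\,\QQ(D)^{1-1/p}
 \le e^{ab/2}\,e^{-b(a+b)/2}=e^{-b^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\ell=1$, use the event $\{|u_N(z)|>b_1\sqrt K\}$ in place of $D$; its probability is at most $e^{-b_1^2/2}$. Since $\sum_{\ell\ge1}Ne^{-b_\ell^2/2}=\delta$, with probability at least $1-2\delta$ the event $\Omega_0$ occurs and none of these events does, for any $\ell$ or $z$. Assume this from now on. Then $r_{N,1}\le\epsilon_N/\delta+2b_1\sqrt K$, which settles $L=1$.

Let $L\ge2$, $v_\ell=\sigma^2_{N,\ell-1}(z_\ell)$ and $v_*=\min_{2\le\ell\le L}v_\ell$. For $\ell\ge2$ and all $z\in\M_N$,
\[
 u_N(z)\le A_{N,\ell}(z)\le A_{N,\ell}(z_\ell)\le u_N(z_\ell)+2B_{N,\ell}\sqrt{v_\ell}.
\]
Taking the round that attains $v_*$ gives
\begin{equation}\label{eq:oneround}
 r_{N,L}\le\epsilon_N/\delta+2B_{N,L}\sqrt{v_*}.
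\end{equation}
By \eqref{eq:fields}, $u_N(z)=\phi(z)^\top\xi'$ with $\phi(z)\in\mathbb R^{k_N}$ and $|\phi(z)|^2\le K$. Put $H_\ell=I+\sigma^{-2}\sum_{i\le\ell}\phi(z_i)\phi(z_i)^\top$. Gaussian linear regression gives $v_\ell=\phi(z_\ell)^\top H_{\ell-1}^{-1}\phi(z_\ell)\le K$, so $\det H_\ell=(1+v_\ell/\sigma^2)\det H_{\ell-1}$. Therefore
\[
 (1+v_*/\sigma^2)^{L-1}\le\det H_L\le\bigl(1+(L+1)K/\sigma^2\bigr)^{k_N}.
\]
Since $\log(1+v_*/\sigma^2)\ge v_*/(\sigma^2+K)$, we get $v_*\le C'k_N(\log L)/L$, where $C'$ depends only on $\sigma$ and $K$. Inserting this into \eqref{eq:oneround},
\[
 r_{N,L}\le\frac{\epsilon_N}\delta+2\sqrt{C'}\left[\frac{b_L}{\sqrt L}+\frac{\epsilon_N}{\delta\sigma}\right]\sqrt{k_N\log L}.
\]
The first term is absorbed by enlarging the constant, because $k_N\log L\ge\log2$. Adding the probability $O(N^{-c})$ of an exceptional cloud completes the proof.
\end{proof}

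\end{document}
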